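# Exact conic formulations and the limits of convexity in structured optimal control of positive systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider positive systems with $n$ states in which a design parameter enters linearly on the diagonal of the dynamic matrix. The squared $\mathcal H_2$ norm and the $\mathcal H_\infty$ norm are known to be convex in this parameter. We improve this result in two ways. First, we construct exact second-order cone representations of their strict epigraphs that retain the original parameter and have size $O(n^6)$ and $O(n^3)$, respectively. The construction extends to the $\mathcal H_{2k}$ norms and to the $\mathcal H_\infty$ entropy. Second, we classify the costs $\int\operatorname{trace}f(G^*G)\,d\omega$, where $G$ is the transfer function and $f$ is continuous and $O(x^a)$ at zero for some $a>1/2$. Such a cost is convex for all systems in the class if and only if $f$ is a power series with nonnegative coefficients. For every other $f$, minimization over a box is NP-hard. In particular, for $1<p\le\infty$, the $\mathcal H_p$ norm is convex throughout the class exactly when $p$ is an even integer or $p=\infty$. For each remaining $p$, approximating its minimum within any constant factor is NP-hard.

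## I. INTRODUCTION

Constraints and penalties on a controller are easiest to handle when performance is convex in the controller's own parameters. Positive systems offer a rare setting with this property. In [1], Dhingra, Colombino, and Jovanović prove that the squared $\mathcal H_2$ norm and the $\mathcal H_\infty$ norm are convex in a parameter that enters the diagonal of the dynamic matrix linearly. The journal version [2] adds the induced norms. These results build on convexity of the dominant eigenvalue [3] and of the state trajectory [4], [5].

Several conic formulations are also available. In [6], [7], decentralized synthesis is reduced to semidefinite or linear programming, through a change of variables that obscures general constraints on the parameter. In [8], the $\mathcal H_2$, $\mathcal H_\infty$, Hankel, and even Hankel–Schatten norms are optimized by geometric programming. Those programs are convex in the logarithms of the parameters. Their $\mathcal H_2$ and Hankel versions require the negative diagonal terms to be multiples of one monomial.

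In this paper, we answer two questions that these works leave open.

1. *Do the problems of [1] have exact semidefinite formulations of polynomial size in the original parameter?* They do, and three-dimensional second-order cones suffice (Theorem 7). No symmetry or connectivity is needed. The same holds for the even $\mathcal H_p$ norms and for the entropy at a fixed level.
2. *Which other metrics are convex?* Theorem 11 gives a necessary and sufficient condition for the frequency integrals of Section II-B, and shows NP-hardness whenever it fails.

Our first result is related to the second-order cone descriptions of nonnegativity certificates based on the arithmetic-geometric mean inequality [9], [10]. Those descriptions treat one circuit of exponents at a time. Here the circuits include all directed cycles of the network, which may be exponentially many, so the new point is the polynomial size. Our second result draws on the majorant problem of Hardy and Littlewood, in which even exponents are exceptional [11]–[13], and on the characterization of functions that preserve positive definiteness [14], [15].

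Section II introduces the systems and the metrics. Section III contains the main results, Section IV illustrates them, and Section V closes with open questions.

### Notation

Inequalities between vectors or matrices are entrywise, and $\mathbf 1$ is the vector of ones. We write $\bar\sigma$ for the largest singular value, $\rho$ for the spectral radius, and $\mathrm j$ for the imaginary unit. Frequency integrals are taken over $\mathbb R$. The mean of a function of $\zeta$ over the unit circle is $\langle\cdot\rangle$.

## II. PROBLEM FORMULATION

### A. Background material

A square matrix is *Metzler* if its off-diagonal entries are nonnegative. The following facts are standard [7].

**Lemma 1:** Let $M$ be Metzler and let $B,C\ge0$.

(a) $e^{Mt}\ge0$ for $t\ge0$.

(b) $M$ is Hurwitz if and only if $M\xi<0$ for some $\xi>0$, and then $-M^{-1}\ge0$. In particular, $X\ge0$ has $\rho(X)<\gamma$ if and only if $X\xi<\gamma\xi$ for some $\xi>0$.

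(c) If $M$ is Hurwitz and $G(s)=C(sI-M)^{-1}B$, then $|G(\mathrm j\omega)|\le G(0)$ and $\|G\|_\infty=\bar\sigma(G(0))$.

**Definition 1:** A function $h\ge0$ on a convex set is *log-convex* if $h(\lambda u+(1-\lambda)u')\le h(u)^\lambda h(u')^{1-\lambda}$ for $0<\lambda<1$.

Log-convex functions are convex. They are preserved by products, suprema, and pointwise limits and, by Hölder's inequality, by sums and integrals. The next lemma is the logarithmic form of a result in [4], [5].

**Lemma 2:** For Metzler $A$ and $t\ge0$, each entry of $e^{(A+D)t}$ is a log-convex function of the diagonal matrix $D$.

*Proof:* This matrix is the limit of $(e^{At/\nu}e^{Dt/\nu})^\nu$ as $\nu\to\infty$. Each entry of the product is a nonnegative combination of exponentials of linear functions of $D$. ∎

**Definition 2:** A set has a *conic representation of size $S$* if it is the projection of a set described by at most $S$ auxiliary variables and constraints. Each constraint must be a linear inequality or have the form
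$$z^2\le xy,\qquad x,y\ge0,$$
with $x,y,z$ affine in the variables.

This is a three-dimensional second-order cone constraint, or equivalently a $2\times2$ linear matrix inequality (LMI). Strict linear inequalities are available as well, since $x>0$ if and only if $1\le xy$ for some $y\ge0$.

### B. Optimal control problems

Throughout, we work with
$$\dot x=A_ux+Bd,\qquad z=Cx,\qquad A_u:=A+K(u),\tag{1}$$
where $A\in\mathbb R^{n\times n}$ is Metzler, $B,C\ge0$, and $K$ is a linear map from $\mathbb R^m$ to the diagonal matrices. We set
$$G_u(s):=C(sI-A_u)^{-1}B,\qquad W:=BB^T,\qquad Q:=C^TC,\qquad J_\infty(u):=\|G_u\|_\infty .$$
The set $\mathcal U$ on which $A_u$ is Hurwitz is convex [3]. For $0<R\le\infty$, let $\mathcal U_R:=\{u\in\mathcal U: J_\infty(u)^2<R\}$.

**Definition 3:** A *weight* is a continuous function $f:[0,R)\to\mathbb R$ with $f(x)=O(x^a)$ as $x\to0$ for some $a>1/2$. For stable, strictly proper $G$ with $\|G\|_\infty^2<R$, define
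$$\Phi_f(G):=\frac1{2\pi}\int\operatorname{trace}f\big(G(\mathrm j\omega)^*G(\mathrm j\omega)\big)\,d\omega .$$
The associated metric is $J_f(u):=\Phi_f(G_u)$, for $u\in\mathcal U_R$.

The integral converges because $G(\mathrm j\omega)=O(1/|\omega|)$. Two families of weights are of particular interest.

- For $1<p<\infty$, the weight $x^{p/2}$ with $R=\infty$ gives $J_p$, the $p$th power of the $\mathcal H_p$ norm. Thus $J_2$ is the squared $\mathcal H_2$ norm.
- For finite $R$, the weight $-R\log(1-x/R)$ gives the entropy $J_{\rm ent}$ at level $\sqrt R$ [16].

For any of these metrics $J$ and a convex regularizer $g$, the design problem is
$$\underset{u}{\text{minimize}}\quad J(u)+g(u)\tag{2}$$
over the domain of $J$.

### C. Applications

The two applications of [1] have the form (1). In combination drug therapy, $A$ describes replication and mutation and $u$ lists the doses. In leader selection, $-A$ is a directed graph Laplacian and $K(u)=-\operatorname{diag}(u)$. In both, budgets and sparsity penalties are imposed directly on $u$. The entropy allows a designer to optimize an upper bound on the variance while enforcing a prescribed worst-case gain.

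## III. OPTIMAL CONTROL

We first exhibit a family of convex metrics. We then give conic formulations for its principal members, and finally show that no other weight yields convexity.

### A. Convex performance metrics

For $u\in\mathcal U$, let
$$\mathcal L_u(X):=\int_0^\infty e^{A_u^Tt}Xe^{A_ut}\,dt .$$
This is the unique solution $P$ of $A_u^TP+PA_u+X=0$, and $\mathcal L_u$ preserves entrywise inequalities. Define nonnegative matrices
$$P_1:=\mathcal L_u(Q),\qquad P_k:=\mathcal L_u\Big(\sum_{i+l=k}P_iWP_l\Big),\quad k\ge2 .\tag{3}$$
The next lemma is the series expansion of the classical entropy formula [16].

**Lemma 3:** For $u\in\mathcal U$ and $k\ge1$, we have $J_{2k}(u)=k\operatorname{trace}(WP_k)$.

*Proof:* By the implicit function theorem,
$$A_u^TP+PA_u+\theta PWP+Q=0$$
has a symmetric solution $P(\theta)$ that is analytic near $\theta=0$. Matching powers of $\theta$ gives $P(\theta)=\sum_k\theta^{k-1}P_k$. With $V:=B^TP(\mathrm j\omega I-A_u)^{-1}B$, this equation implies
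$$I-\theta G_u^*G_u=(I-\theta V)^*(I-\theta V),\qquad \det(I-\theta V)=\frac{\det(\mathrm j\omega I-A_u-\theta WP)}{\det(\mathrm j\omega I-A_u)} .$$
For $a,b$ in the open left half-plane we have, as a principal value,
$$\frac1{2\pi}\int\log\frac{|\mathrm j\omega-b|^2}{|\mathrm j\omega-a|^2}\,d\omega=\operatorname{Re}(a-b).$$
For small $\theta$, both $A_u+\theta WP$ and $A_u$ are Hurwitz. Applying the identity to their eigenvalues yields
$$\sum_{k\ge1}\frac{\theta^k}{k}J_{2k}(u)=-\frac1{2\pi}\int\log\det(I-\theta G_u^*G_u)\,d\omega=\theta\operatorname{trace}(WP(\theta)).$$
Comparing coefficients completes the proof. ∎

**Proposition 4:** The function $J_\infty$ is log-convex on $\mathcal U$, so $\mathcal U_R$ is convex. If
$$f(x)=\sum_{k\ge1}c_kx^k\ \text{ on }[0,R),\qquad c_k\ge0,\tag{4}$$
then $J_f$ is log-convex on $\mathcal U_R$.

*Proof:* By Lemma 1, $J_\infty(u)$ is the supremum of $\int_0^\infty w^TCe^{A_ut}Bv\,dt$ over nonnegative unit vectors $v,w$. It is therefore log-convex by Lemma 2. Induction in (3) and Lemma 2 show that every entry of every $P_k$ is log-convex. By Lemma 3, so is $J_{2k}$. Finally, $J_f=\sum_kc_kJ_{2k}$ by monotone convergence. ∎

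### B. Second-order cone formulations

We start by expressing performance bounds as entrywise inequalities. Part (a) below and the case $\kappa=1$ of part (b) are variants of [8, Propositions 4.4 and 3.4].

**Lemma 5:** Let $u\in\mathbb R^m$ and $\gamma\in\mathbb R$.

(a) We have $u\in\mathcal U$ and $J_\infty(u)<\gamma$ if and only if there are vectors $\xi_1,\dots,\xi_4>0$ with
$$A_u\xi_1+\xi_2<0,\qquad W\xi_3<\gamma\xi_2,\qquad A_u^T\xi_3+\xi_4<0,\qquad Q\xi_1<\gamma\xi_4 .$$

(b) Let $f(x)=\sum_{k=1}^\kappa c_kx^k$ with $c_k\ge0$ and $R=\infty$. We have $u\in\mathcal U$ and $J_f(u)<\gamma$ if and only if there are matrices $X_1,\dots,X_\kappa>0$ with
$$A_u^TX_1+X_1A_u+Q<0,\qquad A_u^TX_k+X_kA_u+\sum_{i+l=k}X_iWX_l<0\quad(2\le k\le\kappa),$$
and $\sum_kkc_k\operatorname{trace}(WX_k)<\gamma$.

(c) Let $R<\infty$ and $\theta=1/R$. We have $u\in\mathcal U_R$ and $J_{\rm ent}(u)<\gamma$ if and only if there is a matrix $X>0$ with
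$$A_u^TX+XA_u+\theta XWX+Q<0,\qquad\operatorname{trace}(WX)<\gamma .$$

*Proof:* In each case the inequalities force $u\in\mathcal U$. This follows from Lemma 1(b), applied to $A_u$ in (a) and to the Metzler matrix $I\otimes A_u^T+A_u^T\otimes I$ in (b) and (c). We may thus assume $u\in\mathcal U$.

(a) Either condition implies $\gamma>0$. With $Z:=-A_u^{-1}\ge0$, we have $J_\infty(u)^2=\rho(QZWZ^T)$. The inequalities give
$$QZWZ^T\xi_4\le QZW\xi_3\le\gamma QZ\xi_2\le\gamma Q\xi_1<\gamma^2\xi_4,$$
so $J_\infty(u)<\gamma$. Conversely, choose $\xi_4>0$ with $QZWZ^T\xi_4<\gamma^2\xi_4$. For small $\varepsilon>0$, the inequalities hold with
$$\xi_3=Z^T(\xi_4+\varepsilon\mathbf 1),\qquad\xi_2=W\xi_3/\gamma+\varepsilon\mathbf 1,\qquad\xi_1=Z(\xi_2+\varepsilon\mathbf 1).$$

(b) The inequalities give $X_k\ge P_k$ by induction, so $J_f(u)<\gamma$ by Lemma 3. Conversely, add $\varepsilon\mathbf 1\mathbf 1^T$ to each argument of $\mathcal L_u$ in the recursion (3). The resulting matrices $X_k$ are positive, satisfy the matrix inequalities, and tend to $P_k$ as $\varepsilon\to0$.

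(c) Suppose $X$ is feasible. By strictness, the matrix inequality also holds with some $\eta>\theta$ in place of $\theta$. Hence $X\ge\mathcal L_u(Q+\eta XWX)$. The sums $S_k:=\sum_{i\le k}\eta^{i-1}P_i$ satisfy $S_1\le X$ and $S_{k+1}\le\mathcal L_u(Q+\eta S_kWS_k)$. Thus $S_k\le X$ for all $k$, and
$$\sum_{k\ge1}\eta^{k-1}J_{2k}(u)/k\le\operatorname{trace}(WX)<\gamma .$$
If $\eta J_\infty(u)^2>1$, then $\eta\,\bar\sigma(G_u)^2$ exceeds a constant larger than one on an interval of frequencies, and this series diverges. Therefore $\eta J_\infty(u)^2\le1$, which gives $u\in\mathcal U_R$. Moreover, $J_{\rm ent}(u)=\sum_k\theta^{k-1}J_{2k}(u)/k<\gamma$.

Conversely, append the column $\sqrt\varepsilon\,\mathbf 1$ to $B$ and the row $\sqrt\varepsilon\,\mathbf 1^T$ to $C$. This replaces $W$ and $Q$ by $W_\varepsilon=W+\varepsilon\mathbf 1\mathbf 1^T$ and $Q_\varepsilon=Q+\varepsilon\mathbf 1\mathbf 1^T$. By continuity, $J_\infty^2<R$ and $J_{\rm ent}<\gamma$ persist for small $\varepsilon>0$. For the perturbed system, Lemma 3 gives $\sum_k\theta^{k-1}\operatorname{trace}(W_\varepsilon P_k)<\gamma$. Since $W_\varepsilon>0$, the series $X:=\sum_k\theta^{k-1}P_k$ converges. By (3), its sum satisfies $X\ge\mathcal L_u(Q_\varepsilon)>0$ and
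$$A_u^TX+XA_u+\theta XW_\varepsilon X+Q_\varepsilon=0 .$$
The required inequalities follow. ∎

These inequalities are not jointly convex in $u$ and the certificate. The next result removes the certificate at polynomial cost. Its proof combines the Floyd–Warshall recursion [17], a tree-shortening argument familiar from fixed-point computations over idempotent semirings [18], and the representation of geometric means by repeated square roots [19].

**Proposition 6:** Let $\varphi_1,\dots,\varphi_N$ be polynomials of degree at most two in $\xi\in\mathbb R^N$, with nonnegative coefficients and $E$ terms in total. Then
$$\mathcal D:=\{v\in\mathbb R^N:\ \text{there is }\xi>0\text{ with }\varphi_i(\xi)<v_i\xi_i\text{ for all }i\}$$
has an explicit conic representation of size $O(N^3+NE)$.

*Proof:* Write $\varphi_i(\xi)=\sum_{e\in\mathcal E_i}b_e\,m_e(\xi)$, where the index sets $\mathcal E_i$ are disjoint and the $m_e$ are monomials. Allowing $b_e=0$, we may assume that each $\mathcal E_i$ contains one constant term and all $N$ linear terms. There are then $O(E+N^2)$ terms.

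*Step 1: Separating the coefficients.* Call a vector $r=(r_e)>0$ *consistent* if some $y>0$ satisfies
$$y_i\le r_e\,m_e(y)\qquad\text{for all }i\text{ and }e\in\mathcal E_i .\tag{5}$$
Then $v\in\mathcal D$ if and only if some consistent $r$ satisfies the linear inequalities
$$\sum_{e\in\mathcal E_i}b_er_e<v_i,\qquad i=1,\dots,N.\tag{6}$$
Indeed, given $\xi$, take $y_i=1/\xi_i$ and $r_e=m_e(\xi)/\xi_i$ for $e\in\mathcal E_i$. Given $r$ and $y$, take $\xi_i=1/y_i$.

*Step 2: A cycle criterion for consistency.* Let $y_i^{(1)}$ be the value of $r_e$ on the constant term of $\mathcal E_i$, and set
$$y_i^{(h+1)}:=\min_{e\in\mathcal E_i}r_e\,m_e(y^{(h)}).\tag{7}$$
Let $w_{il}$ be the minimum of the following numbers: $r_e$ for the term $\xi_l$ of $\mathcal E_i$, and $r_e\,y_k^{(N)}$ for each term $\xi_l\xi_k$ of $\mathcal E_i$, including $k=l$. Give a walk the product of its edge weights $w_{il}$. We claim that $r$ is consistent if and only if every closed walk has weight at least one.

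If $y$ satisfies (5), induction gives $y\le y^{(h)}$ for all $h$. Hence $y_i\le w_{il}y_l$, and multiplying along a closed walk proves necessity.

For sufficiency, consider finite rooted trees of the following kind. A node with label $i$ carries a term $e\in\mathcal E_i$ and has one child with label $l$ for each factor $\xi_l$ of $m_e$, counted with multiplicity. The weight of a tree is the product of the $r_e$ over its nodes. Its height is the largest number of nodes on a path from the root to a leaf. By (7), $y_i^{(h)}$ is the least weight of a tree with root label $i$ and height at most $h$.

Among the trees that attain $y_i^{(N+1)}$, take one with the fewest nodes. If its height is $N+1$, two nodes on one path have the same label. Replace the subtree at the upper node by the subtree at the lower node. The deleted part is a segment of the path together with its side subtrees, each of height at most $N$. Its weight is therefore at least the weight of a closed walk, and hence at least one. The new tree has fewer nodes and no larger weight or height, a contradiction. Thus $y^{(N+1)}=y^{(N)}$, and $y^{(N)}$ satisfies (5). This proves the claim.

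*Step 3: Testing all cycles.* Set $w^{(0)}=w$ and
$$w_{il}^{(k)}:=\min\big\{w_{il}^{(k-1)},\ w_{ik}^{(k-1)}w_{kl}^{(k-1)}\big\},\qquad k=1,\dots,N.\tag{8}$$
By induction, $w_{il}^{(k)}$ is the weight of some nonempty walk from $i$ to $l$. It is also at most the weight of every simple path from $i$ to $l$ (simple cycle if $i=l$) whose interior vertices lie in $\{1,\dots,k\}$. Closed walks decompose into simple cycles. Hence $r$ is consistent if and only if $w_{ii}^{(N)}\ge1$ for all $i$.

*Step 4: Conic encoding.* The numbers $w_{ii}^{(N)}$ are computed from $r$ using only products and minima. Arrange the computation in $O(N)$ layers, with $r$ as layer zero. Each later value is a product of two values of the preceding layer, or a minimum of values of the preceding layer. A value needed later is copied as a minimum with one operand. Each layer uses $O(E+N^2)$ operands.

Introduce a variable $z_a\ge0$ for each value $a$, with $z_a=r_e$ in layer zero, and impose
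$$z_a^2\le z_{a'}z_{a''}\ \ \text{if }a=a'a'',\qquad\qquad z_a^2\le z_{a'}\ \ \text{for each operand }a'\text{ of a minimum }a.\tag{9}$$
By induction, (9) implies $z_a\le a^{1/2^t}$ for every value $a$ in layer $t$. Conversely, the choice $z_a=a^{1/2^t}$ satisfies (9). Thus (9) can be solved with $z_a\ge1$ at all outputs $a=w_{ii}^{(N)}$ exactly when $r$ is consistent. Adding $r>0$ and (6) gives a representation of $\mathcal D$ of size $O(N(E+N^2))$. ∎

**Theorem 7:** For every system (1), the strict epigraph
$$\{(u,\gamma):\ u\text{ is in the domain of }J\text{ and }J(u)<\gamma\}$$
has an explicit conic representation of size

(a) $O(n^3)$ for $J=J_\infty$;

(b) $O(\kappa^3n^6)$ for $J=\sum_{k=1}^\kappa c_kJ_{2k}$ with $c_k\ge0$, and in particular $O(n^6)$ for $J_2$;

(c) $O(n^6)$ for $J=J_{\rm ent}$ with any fixed $R<\infty$.

*Proof:* In each matrix or vector inequality of Lemma 5, move the terms containing diagonal entries of $A_u$ to the right-hand side. Multiply each trace inequality by a new unknown $\xi_0>0$. Every scalar inequality now reads $\varphi_i(\xi)<v_i\xi_i$, where $\xi$ collects the unknowns and each unknown occurs on the right exactly once.

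The polynomials $\varphi_i$ have degree at most two, have nonnegative coefficients, and do not depend on $(u,\gamma)$. Each $v_i$ equals $\gamma$, $-(A_u)_{kk}$, or $-(A_u)_{kk}-(A_u)_{ll}$, so $v$ is affine in $(u,\gamma)$. Proposition 6 therefore applies, with

- $N=4n$ and $E=O(n^2)$ in case (a);
- $N=\kappa n^2+1$ and $E=O(\kappa^2n^4)$ in case (b);
- $N=n^2+1$ and $E=O(n^4)$ in case (c). ∎

*Remark 1:* Sets with conic representations are convex, so Theorem 7 contains both convexity theorems of [1]. If the epigraph of $g$ has a conic representation, then (2) becomes a second-order cone program with the same infimum and with $u$ among its variables. This covers convex quadratic penalties, $\ell_1$ penalties, and polyhedral constraints. Stability is enforced by the representation itself.

*Remark 2:* Taking logarithms of the unknowns in Lemma 5, as in geometric programming, gives smaller convex programs that involve exponentials. Theorem 7 shows that the exponentials can be removed without approximation. We make no claim about running time or numerical conditioning.

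### C. Limits of convexity

Let $\mathcal P$ be the set of scalar transfer functions $c^T(sI-M)^{-1}b$ with $M$ Metzler and Hurwitz and $b,c\ge0$. Parallel and series connections show that $\mathcal P$ is closed under sums, products, and nonnegative scaling.

**Definition 4:** A weight $f$ is *monotone on $\mathcal P$* if $\Phi_f(G+H)\ge\Phi_f(G)$ for all $G,H\in\mathcal P$ with $(G(0)+H(0))^2<R$.

We approximate delays by the chains $D_{T,\nu}(s):=(1+sT/\nu)^{-\nu}\in\mathcal P$.

**Lemma 8:** Let $\psi(\omega,\zeta)$ be continuous for $\omega\in\mathbb R$ and $|\zeta|\le1$, with $|\psi|$ bounded by an integrable function of $\omega$. Then
$$\lim_{T\to\infty}\lim_{\nu\to\infty}\int\psi\big(\omega,D_{T,\nu}(\mathrm j\omega)\big)\,d\omega=\int\langle\psi(\omega,\cdot)\rangle\,d\omega .$$

*Proof:* By dominated convergence, the inner limit is $\int\psi(\omega,e^{-\mathrm j\omega T})\,d\omega$. Up to an arbitrarily small error, we may restrict $\omega$ to a compact interval. There, for $|\zeta|=1$, we may approximate $\psi$ uniformly by finite sums $\sum_{l\in\mathbb Z}\psi_l(\omega)\zeta^l$ with continuous $\psi_l$. For such sums the claim is the Riemann–Lebesgue lemma. ∎

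The next proof tests monotonicity on trinomials of the type used in [11], [12]. It also uses Bernstein's theorem [20, Ch. IV]: a continuous function on $[0,R)$ whose forward differences of all orders $k\ge0$ are nonnegative is the sum, on $[0,R)$, of a power series with nonnegative coefficients.

**Proposition 9:** If a weight $f$ is monotone on $\mathcal P$, then it has the form (4).

*Proof:* Define the continuous function
$$F(x):=\frac1{2\pi}\int f\Big(\frac{x}{1+\omega^2}\Big)d\omega,\qquad0\le x<R .$$
Fix an integer $k\ge0$ and $b,\varepsilon,\delta>0$ with $(b+\varepsilon+\delta)^2<R$. Apply monotonicity to
$$G=\frac{bD_{T,\nu}^k+\varepsilon D_{T,\nu}^{k+1}}{s+1},\qquad H=\frac{\delta}{s+1}.$$
Lemma 8 gives
$$\big\langle F(|b+\varepsilon\zeta+\delta\zeta^{-k}|^2)\big\rangle\ \ge\ \big\langle F(|b+\varepsilon\zeta|^2)\big\rangle .\tag{10}$$

Suppose first that $F$ is smooth on $(0,R)$, and let $\varepsilon<b$. The derivative of the left-hand side at $\delta=0$ is
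$$2\operatorname{Re}\big\langle\zeta^k(b+\varepsilon\zeta)\,F'\big(b^2+b\varepsilon(\zeta+\zeta^{-1})+\varepsilon^2\big)\big\rangle=\frac{2b^{k+1}}{k!}F^{(k+1)}(b^2)\,\varepsilon^k+O(\varepsilon^{k+1}).\tag{11}$$
To see this, expand $F'$ about $b^2$ to order $k$. The mean selects the coefficient of $\zeta^{-k}$, and this power first occurs in the term of order $k$. By (10), the derivative is nonnegative. Letting $\varepsilon\to0$ shows that $F^{(k+1)}\ge0$ on $(0,R)$ for every $k\ge0$.

For general $F$, put $F_\chi(x):=\int F(xy)\chi(y)\,dy$, where $\chi$ is a smooth probability density with compact support in $(0,1)$. This function is smooth on $(0,R)$. It satisfies (10), as we see by scaling $b,\varepsilon,\delta$ by $\sqrt y$ and integrating. Its derivatives of positive order are therefore nonnegative, and so are its forward differences. Letting $\chi$ concentrate at one transfers the latter property to $F$. Since $F(0)=0$, Bernstein's theorem gives $F(x)=\sum_{k\ge1}a_kx^k$ on $[0,R)$ with $a_k\ge0$.

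It remains to recover $f$. Integrating over $|\omega|\le k^{-1/2}$ shows that
$$\mu_k:=\frac1{2\pi}\int(1+\omega^2)^{-k}d\omega\ge\frac1{\pi e\sqrt k}.$$
Hence $\tilde f(x):=\sum_k(a_k/\mu_k)x^k$ converges on $[0,R)$, and it produces the same $F$ as $f$ does. The function $\phi(y):=(f(y)-\tilde f(y))y^{-3/2}$ is integrable near zero because $a>1/2$. The substitution $y=x/(1+\omega^2)$ gives
$$\int_0^x\phi(y)(x-y)^{-1/2}dy=0,\qquad0<x<R .$$
Multiplying by $(t-x)^{-1/2}$ and integrating over $0<x<t$ yields $\pi\int_0^t\phi(y)\,dy=0$ for all $t<R$. Thus $f=\tilde f$. ∎

**Proposition 10:** Fix a weight $f$, functions $G,H\in\mathcal P$ with $(G(0)+H(0))^2<R$, and numbers $\alpha,\beta$ with
$$\Phi_f(G+H)<\alpha<\beta<\Phi_f(G).$$

(a) There is a single-input single-output (SISO) system (1) with scalar $u$ such that $[0,1]\subset\mathcal U_R$ and
$$\max\{J_f(0),J_f(1)\}<J_f(1/2).$$

(b) For SISO systems (1) with rational data and $[0,1]^m\subset\mathcal U_R$, it is NP-hard to distinguish the case in which $J_f<\alpha$ somewhere on $[0,1]^m$ from the case in which $J_f>\beta$ everywhere on it.

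*Proof:* By dominated convergence, $\Phi_f$ is continuous in the realizations of $G$ and $H$, so we may take these to be rational. There is a $\sigma>0$ such that $G(0)+(1+\sigma)H(0)<\sqrt R$ and, for every $h\in\mathcal P$,
$$\|h\|_\infty\le\sigma\quad\Longrightarrow\quad\Phi_f(G+hH)>\beta,\tag{12}$$
$$\|h\|_\infty\le1+\sigma\ \text{ and }\ |h(\mathrm j\omega)-1|\le\sigma(1+|\omega|)\ \text{ for all }\omega\quad\Longrightarrow\quad\Phi_f(G+hH)<\alpha.\tag{13}$$
Otherwise, a sequence of counterexamples with $\sigma\to0$ would contradict dominated convergence.

For $M>0$ and $x\in[0,1]$, consider the one-state system
$$\Gamma_x(s):=\frac{M}{s+M+M^2x}.$$
On the imaginary axis,
$$|\Gamma_x|\le\frac1{1+Mx},\qquad|\Gamma_x|+|\Gamma_{1-x}|\le1+\frac1M,\qquad|\Gamma_0-1|\le\frac{|\omega|}M .\tag{14}$$
The middle bound follows from the first, because a convex function on $[0,1]$ is largest at an endpoint.

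Let $h_u$ be any series-parallel connection of systems $\Gamma_{u_i}$ and $\Gamma_{1-u_i}$. Then $G+h_uH$ has a realization of the form (1). Its dynamic matrix is block triangular and is Hurwitz for all $u\in[0,1]^m$.

(a) Take $h_u=\Gamma_u+\Gamma_{1-u}$ with $M\ge4/\sigma$. By (14), $\|h_u\|_\infty\le1+\sigma$ on $[0,1]$. Moreover, (12) applies at $u=1/2$, and (13) applies at $u=0$ and $u=1$.

(b) We reduce from satisfiability of a formula with $m$ variables and $L$ clauses, each on three distinct variables [21]. For a clause $c$, let $h_{c,u}$ be the sum, over the seven assignments $(a_i)$ of its variables that satisfy it, of the products $\prod_i\Gamma_{|u_i-a_i|}$. On $[0,1]$, the index $|u_i-a_i|$ is either $u_i$ or $1-u_i$. Set $h_u:=\prod_ch_{c,u}$ and $M:=M_0L$, where $M_0$ is an integer.

By (14), $\|h_{c,u}\|_\infty\le(1+1/M)^3$. Hence $\|h_u\|_\infty\le e^{3/M_0}$ throughout the box.

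Suppose the formula is unsatisfiable. Round any $u\in[0,1]^m$ to a nearest vertex. This vertex violates some clause $c$, so each of the seven products in $h_{c,u}$ has a factor $\Gamma_x$ with $x\ge1/2$. Therefore
$$\|h_u\|_\infty\le14e^{3/M_0}/M_0 .$$

Suppose instead that $u$ is a satisfying assignment. In each $h_{c,u}$, one product equals $\Gamma_0^3$ and the other six contain $\Gamma_1$. Therefore
$$|h_u-1|\le|\Gamma_0^{3L}-1|+(1+6/M)^L-1\le3|\omega|/M_0+e^{6/M_0}-1 .$$

Choose $M_0$ large in terms of $\sigma$ alone. Then $[0,1]^m\subset\mathcal U_R$, (12) applies everywhere in the first case, and (13) applies at the satisfying assignment in the second. The system $G+h_uH$ has $O(L)$ states and is constructed in polynomial time. ∎

We can now state the classification.

**Theorem 11:** For a weight $f$ on $[0,R)$, the following are equivalent.

(i) $f$ has the form (4).

(ii) For every system (1), $J_f$ is log-convex on $\mathcal U_R$.

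(iii) For every system (1), $J_f$ is convex on $\mathcal U_R$.

(iv) For every SISO system (1) with scalar $u$, $J_f$ is quasiconvex on $\mathcal U_R$.

If these conditions fail, then there is a constant $\epsilon_f>0$ such that computing $\min_{[0,1]^m}J_f$ within additive error $\epsilon_f$ is NP-hard, even for SISO systems with $[0,1]^m\subset\mathcal U_R$.

*Proof:* Proposition 4 gives (i)⇒(ii), and (ii)⇒(iii)⇒(iv) is immediate. If (i) fails, Proposition 9 provides $G,H\in\mathcal P$ and rational $\alpha,\beta$ as in Proposition 10. Part (a) of that proposition contradicts (iv). Part (b) gives hardness with $\epsilon_f=(\beta-\alpha)/2$. ∎

**Corollary 12:** Let $1<p\le\infty$. If $p$ is an even integer or $p=\infty$, the $\mathcal H_p$ norm of every system (1) is log-convex on $\mathcal U$. For every other $p$, it fails to be quasiconvex for some SISO system with scalar $u$. In that case, approximating its minimum over $[0,1]^m\subset\mathcal U$ within any fixed factor is NP-hard, even for SISO systems.

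*Proof:* Only the last claim goes beyond Proposition 4 and Theorem 11. Let $f(x)=x^{p/2}$ with $p/2$ not an integer, and put $k=\lceil p/2\rceil$. Then $f^{(k+1)}(1)<0$. Expansion (11), applied to $x^{p/2}$, gives $\varepsilon,\delta>0$ such that $q(\zeta):=\zeta^k+\varepsilon\zeta^{k+1}$ satisfies
$$\tau:=\langle|q|^p\rangle\big/\langle|q+\delta|^p\rangle>1 .$$

We amplify this ratio by taking products, as is customary for the majorant problem [13]. Given nonzero $G,H\in\mathcal P$ and $D=D_{T,\nu}$, set
$$G':=G\,q(D),\qquad H':=H\,q(D)+\delta(G+H).$$
Both belong to $\mathcal P$, and $G'+H'=(G+H)(q(D)+\delta)$. By Lemma 8, the ratio $\Phi_f(G')/\Phi_f(G'+H')$ can be made arbitrarily close to $\tau\,\Phi_f(G)/\Phi_f(G+H)$. After finitely many repetitions, it exceeds any prescribed constant. Thus Proposition 10(b) applies with $\alpha>0$ and $\beta/\alpha$ as large as desired. ∎

## IV. EXAMPLE

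### A. A directed ring

Consider three populations with mutation pattern $1\to2\to3\to1$. Let $A_{21}=A_{32}=A_{13}=1$, with all other entries zero, and let $K(u)=-\operatorname{diag}(u)$. With input at the first node and output at the third,
$$G_u(s)=\frac1{(s+u_1)(s+u_2)(s+u_3)-1}.$$
The system is stable with $J_\infty(u)<\gamma$ exactly when $u>0$, $\gamma>0$, and $u_1u_2u_3>1+1/\gamma$. A short representation in the style of (6) and (9), with all variables nonnegative, is
$$r_1+r_2<u_1,\quad z_1^2\le u_2u_3,\quad z_2^2\le r_1,\quad z_3^2\le\gamma r_2,\quad1\le z_1z_2,\quad1\le z_1z_3 .$$

Auxiliary variables cannot be avoided here. If the closure of a sublevel set were described by an LMI in $u$ alone, the irreducible polynomial $u_1u_2u_3-1-1/\gamma$ would have only real zeros on every line through the interior of that set [22]. On the line $u=t\mathbf 1$, it has two nonreal zeros.

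### B. The $\mathcal H_3$ norm

For $F(x)=x^{3/2}$, $k=2$, and $b=1$, the derivative in (11) equals $-\tfrac38\varepsilon^2+O(\varepsilon^3)$. Choose $\varepsilon$ and then $\delta$ small, and choose $T$, $\nu$, and $M$ large, in that order. The positive system
$$G_u=\frac{D_{T,\nu}^2+\varepsilon D_{T,\nu}^3+\delta\,(\Gamma_u+\Gamma_{1-u})}{s+1}$$
then has a larger $\mathcal H_3$ norm at $u=1/2$ than at $u=0$ or $u=1$. Its $\mathcal H_2$, $\mathcal H_4$, and $\mathcal H_\infty$ norms are all log-convex in $u$.

## V. CONCLUDING REMARKS

For diagonal control of positive systems, the $\mathcal H_\infty$, even $\mathcal H_p$, and entropy metrics admit exact second-order cone formulations of polynomial size that keep the original design parameter. Among the frequency integrals of Definition 3, convexity for all systems holds precisely for power series with nonnegative coefficients. Every other weight leads to an NP-hard problem.

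Two questions remain open. We do not know whether the sizes in Theorem 7 are optimal. Also, the converse in Theorem 11 uses systems of unbounded order, so further weights may be convex when the number of states is fixed.
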